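# Random-Pair Dependent Rounding Is Asymptotically Maximum-Entropy for Sparse Client Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online controllers for federated learning often compute fractional selection decisions and round them to a cohort of $n$ out of $M$ clients. The FedL framework of Su et al. does this with RDCS, a dependent rounding algorithm that repeatedly acts on a random pair of clients. Its analysis uses only the marginals of the cohort, although latency and loss depend on the joint law. We study that law when each pair is drawn uniformly and the fractional decisions sum to the integer $n$. We prove three results: i) for every input, the entropy of RDCS is within $2\ln n+6$ of the maximum allowed by its marginals; ii) as the largest selection probability tends to zero, this deficit tends to zero, uniformly in $M$, $n$ and the input; iii) without a sparsity condition, the deficit can have order $\ln n$. In the sparse regime, the whole cohort therefore approaches maximum-entropy sampling in total variation. The convergence rate obtained from our proof is very slow.

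**KEYWORDS:** federated learning, client selection, dependent rounding, pivotal sampling, maximum entropy

## 1 INTRODUCTION

A federated learning (FL) server usually trains with a small fraction of its clients. Choosing them under budget and convergence constraints is an integer problem, so it is common to solve a relaxation and round the result. FedL [21] rounds with the randomized dependent client selection (RDCS) algorithm. RDCS moves probability between two random clients until one of them is decided, and repeats. In survey sampling this is the random pivotal method [9].

The analysis in [21] uses the fact that RDCS preserves each selection probability. However, an epoch lasts as long as its slowest participant, and the trained model depends nonlinearly on the cohort. The same analysis bounds the maximum by a sum and assigns the rounding error in the constraints to an unspecified constant. To evaluate these quantities, we need to know which distribution RDCS samples.

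The natural candidate is the maximum-entropy law with the given marginals, which is well understood [7, 13]. Comparing RDCS with it raises three difficulties. *First*, a fixed order of pairs can lose entropy linear in $n$, so the argument must exploit the randomness of the pairs. *Second*, the output law is an average over all merge trees, and we know of no closed form for it. *Third*, small probabilities do not stay small during rounding. The final stage spans about $\ln n$ scales, and each scale can create a constant amount of dependence.

We address these difficulties by tracking both the creation and the dissipation of dependence. Our contributions are the following.

- For every input, RDCS loses at most $2\ln n+6$ nats of entropy (Theorem 1).
- If all selection probabilities are at most $f$, the loss is at most $\varepsilon(f)$, where $\varepsilon(f)\to0$ as $f\to0$ (Theorem 2). We need no further relation between $n$ and $M$, and no bound on ratios of probabilities.
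- Hence, as $f\to0$, every bounded function of the cohort has asymptotically its maximum-entropy expectation. Hájek's central limit theorem also transfers (Corollary 1).
- The logarithm in Theorem 1 is necessary. The conclusion of Theorem 2 can fail even for probabilities bounded away from 0 and 1 (Theorem 3).

**Roadmap.** Sec. 2 covers earlier work and Sec. 3 states the problem. Sec. 4 derives an entropy balance for RDCS. Sec. 5 proves the main theorem, Sec. 6 examines its limits, and Sec. 7 concludes.

## 2 RELATED WORK

**Dependent Rounding.** The pairwise step is due to Deville and Tillé [9] and Srinivasan [20]; see also [11]. Strong forms of negative dependence hold for fixed orders and fixed tournaments [2, 18]. Byrka et al. [4] randomize the order to make small groups of coordinates nearly independent. Harris et al. [15] obtain near-independence with a slowed-down variant. These two papers are the closest algorithmic predecessors of ours.

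**High-Entropy Sampling.** Hájek [13] developed the asymptotic theory of conditional Poisson sampling, which maximizes entropy [7]. Berger [1] transfers normal approximations to designs with small divergence from it. Entropies of several designs are compared numerically in [12]. For ordered pivotal sampling, Chauvet [5] describes the design, and Chauvet and Le Gleut [6] prove asymptotic normality. Han and Niles-Weed [14] show that random permutations of independent observations are close to product measures.

**Comparison with Related Work.** The rounding results above concern monotone statistics, small groups, or linear statistics. We know of no earlier proof that the full law of random-pair rounding approaches the maximum-entropy law. Two ideas in our proof are borrowed: the induction in Lemma 3 follows Lee and Yau [19], and its coupling is due to Broman et al. [3].

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

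### 3.1 System Model

**Decisions.** We consider one epoch. The controller supplies $x\in[0,1]^M$, where $\sum_i x_i=n$ is a positive integer. Rounding returns $X\in\{0,1\}^M$ with the same sum. Intermediate states are denoted by $y$, and client $i$ is *live* if $0<y_i<1$.

Let $v(u)=u(1-u)$ and $v_i=v(y_i)$. The letters $C,c$ denote positive absolute constants that may change between lines.

**Table 1: Summary of Notations**

| Symbol | Meaning |
|---|---|
| $y(A)$, $d_A$, $d$ | $\sum_{i\in A}y_i$, $\sum_{i\in A}v_i$, and $d_{[M]}$ |
| $Q_y$ | output law of RDCS started at $y$ |
| $\Pi_y$ | independent rounding with means $y$ |
| $z(y)$ | $\Pi_y(\sum_iX_i=n)$ |
| $R_y$ | $\Pi_y$ conditioned on $\sum_iX_i=n$ |
| $P_y$ | maximum-entropy law on $n$-subsets with marginals $y$ |
| $D(y,A)$ | $\mathrm{KL}(Q_y^A\,\Vert\,\Pi_y^A)$, for the marginals on $A$ |
| $F(y)$ | $\mathrm{KL}(Q_y\,\Vert\,R_y)$ |

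**Standard Facts.** Write $\mathrm{Ent}\,\phi=\mathbb E[\phi\ln\phi]-\mathbb E\phi\,\ln\mathbb E\phi$.

- **(B1)** If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [8]. By Chebyshev's inequality, $z(y)\ge c(1+d)^{-1/2}$.
- **(B2)** If such a sum has variance $d$, its characteristic function has modulus at most $e^{-2dt^2/\pi^2}$ on $[-\pi,\pi]$. By inversion, its point probabilities are at most $C(1+d)^{-1/2}$. Their second differences have modulus at most $C(1+d)^{-3/2}$.
- **(B3)** On two points with probabilities $p,q$, we have $\mathrm{Ent}\,\phi\le pq\frac{\ln p-\ln q}{p-q}(\sqrt{\phi_1}-\sqrt{\phi_0})^2$ [10]. The coefficient is at most $1/2$ and at most $pq(2+\ln\frac1{pq})$.
- **(B4)** $P_x=R_{x'}$ for some $x'$ with the same integral coordinates as $x$ [7].

### 3.2 Problem Formulation

We want to bound the *entropy deficit* $\mathrm{Def}(x)=H(P_x)-H(Q_x)$. On the feasible cohorts, $\ln P_x(X)$ and $\ln R_x(X)$ are affine in $X$. Since $P_x$ and $Q_x$ have equal marginals,
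$$\mathrm{Def}(x)=\mathrm{KL}(Q_x\Vert P_x)=F(x)-\mathrm{KL}(P_x\Vert R_x)\le F(x)=D(x,[M])+\ln z(x).\tag{1}$$
It therefore suffices to bound $F$.

## 4 THE ROUNDING ALGORITHM

### 4.1 Algorithmic Overview

We read Algorithm 2 of [21] as drawing a new uniform pair of live clients after every update.

**Algorithm 1: RDCS**

1. Set $y=x$. While live clients remain, repeat lines 2–4.
2. Draw a uniform pair $\{i,j\}$ of live clients.
3. Set $\zeta_1=\min\{1-y_i,y_j\}$ and $\zeta_2=\min\{y_i,1-y_j\}$.
4. With probability $\zeta_2/(\zeta_1+\zeta_2)$, move $\zeta_1$ from $y_j$ to $y_i$. Otherwise move $\zeta_2$ from $y_i$ to $y_j$.
5. Return $X=y$.

The two outcomes of a step differ by exchanging coordinates $i$ and $j$. The increment of $y_i$ has mean zero and variance
$$c_{ij}=\min\{y_iy_j,(1-y_i)(1-y_j)\},$$
and the step lowers $d$ by $2c_{ij}$. For every multilinear $h$, the next state $y'$ satisfies
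$$\mathbb E[h(y')\mid i,j]=h(y)-c_{ij}\,\partial_i\partial_jh(y).\tag{2}$$
Thus $y_i$ is a martingale and $y_iy_j$ is a supermartingale. As $\sum_iX_i$ is fixed, under $Q_y$ we have
$$\mathrm{Cov}(X_i,X_j)\le0\ \ (i\ne j),\qquad \sum_{j\ne i}|\mathrm{Cov}(X_i,X_j)|=v_i,\qquad \mathrm{Var}\sum_{i\in A}X_i\le d_A.\tag{3}$$
These facts hold for any rule that selects pairs without seeing future coin flips.

### 4.2 Problem Reformulation

We keep a *pool*, initially $[M]$. At each step we draw a uniform pair from the pool and update it if both clients are live. We then remove one member of the pair whose value is integral. This only inserts idle steps, so the output law is unchanged. The pool size $m$ is the *level*, and $y^{(m)}$ is the state at that level. Thus $y^{(M)}=x$ and $y^{(1)}=X$.

Each pool member represents a *cluster*, initially itself, and a step merges the clusters of its pair. The *mass* of a cluster is the sum of its entries of $x$. The value of its representative equals its mass modulo 1.

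The merges form Kingman's coalescent and can be drawn before the rounding coins. By [17], the clusters at level $m$, listed in random order, are obtained by cutting a uniform permutation of $[M]$ at $m-1$ uniformly chosen distinct gaps. In particular, two given clients share a cluster with probability
$$\frac{2(M-m)}{(M-1)(m+1)}\le\frac2m.\tag{4}$$

### 4.3 Entropy Balance

Fix $A\subseteq[M]$ and a state $y$ at level $m\ge2$. Let $g_y=dQ_y^A/d\Pi_y^A$. Define the *dissipation* and the *source* by
$$\mathcal L(y,A)=\mathbb E_{y'}\,\mathbb E_{\Pi_{y'}}\big(\sqrt{g_{y'}}-\sqrt{g_y}\big)^2,\qquad s(y,A)=\sum_{i\in A\text{ live}}\min\{1,2y_i\}.$$

**Lemma 1.** $D(y,A)+\mathcal L(y,A)\le\mathbb E D(y',A)+s(y,A)/\binom m2$.

*Proof.* Use $Q_y=\mathbb EQ_{y'}$ and the inequality $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. They give
$$\mathbb ED(y',A)-D(y,A)=\mathbb E_{y'}\mathbb E_{\Pi_{y'}}\Big[g_{y'}\ln\frac{g_{y'}}{g_y}\Big]\ge\mathcal L(y,A)+1-\mathbb E_{y'}\mathbb E_{\Pi_{y'}}g_y.$$
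If $i,j$ are both live members of $A$, then (2) gives
$$\mathbb E[\Pi^A_{y'}(X)\mid i,j]=\Pi_y^A(X)\Big(1-c_{ij}\frac{(X_i-y_i)(X_j-y_j)}{v_iv_j}\Big).$$
For other pairs the factor is 1. Hence
$$\mathbb E_{y'}\mathbb E_{\Pi_{y'}}g_y-1=\binom m2^{-1}\sum_{\{i,j\}\subseteq A\text{ live}}\frac{c_{ij}\,|\mathrm{Cov}_{Q_y}(X_i,X_j)|}{v_iv_j}.$$
If $y_i\ge y_j$, then $c_{ij}/v_j=\min\{\frac{y_i}{1-y_j},\frac{1-y_i}{y_j}\}\le\min\{1,2y_i\}$.Assign each pair to a member of larger value and apply (3). The sum is at most $s(y,A)$. □

**Theorem 1.** For every state $y$ at level $m$ and every $A$,
$$D(y,A)\le4+2\ln\min\{m,2n\}\qquad\text{and}\qquad D(y,A)\le4y(A).\tag{5}$$
In particular, $\mathrm{Def}(x)\le2\ln n+6$ for every input.

*Proof.* At level $l$ the source is at most $l$. Its expectation is at most $2y(A)\le2n$, by the martingale property. Since $D=0$ at level 1, Lemma 1 gives
$$D(y,A)\le\sum_{l=2}^m\frac{2\min\{l,2y(A)\}}{l(l-1)}.$$
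Splitting the sum at $l=2n$ proves the first bound, and the second is immediate. Finally apply (1). □

## 5 THEORETICAL ANALYSIS

Theorem 1 discards the dissipation, which we now put to use. *First*, Lemma 2 restates the balance in terms of $F$. *Second*, Lemmas 3 and 4 show that dissipation controls $F$, apart from a term involving clients of extreme value. *Third*, Lemmas 5 and 6 control that term. *Last*, Theorem 2 combines these estimates. We abbreviate $\mathcal L(y)=\mathcal L(y,[M])$.

**Lemma 2.** At level $m\ge2$,
$$F(y)+\mathcal L(y)\le\mathbb EF(y')+C\min\{m,n\}/m^2.$$

*Proof.* See Appendix A. □

For $k,l\ge1$, put $\Lambda(k,l)=4+\ln\frac{(k+l)^2}{kl}$. Write $\nabla_{ij}h$ for the change in $h$ when coordinates $i,j$ are exchanged.

**Lemma 3.** Let $\nu(S)\propto\prod_{i\in S}o_i$ on the $k$-subsets of a set of size $N=k+l$, where $k,l\ge1$. If the positive weights $o_i$ are within a factor $\varrho$ of one another, then every $h\ge0$ satisfies
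$$\mathrm{Ent}_\nu(h^2)\le\frac{2\varrho^3\Lambda(k,l)}N\sum_{i<j}\mathbb E_\nu(\nabla_{ij}h)^2.$$

*Proof.* See Appendix B. □

**Lemma 4.** At level $m$, let $G$ be a nonempty set of live clients whose odds $y_i/(1-y_i)$ are within a factor $\varrho$. Put $A=[M]\setminus G$, $K=\sum_{i\in G}X_i$ and $r=d_A/d_G$. Call $k$ *typical* if $|k-y(G)|\le d_G/2$.

Let $B,\Lambda\ge0$. Suppose that every integer $0\le k\le\min\{n,|G|\}$ satisfies $\Pi_y(K=k)\ge e^{-B}$ and at least one of the following:

- (i) $0<k<|G|$ and $\Lambda(k,|G|-k)\le\Lambda$;
- (ii) $k$ is not typical, and every $k$-subset of $G$ has probability at least $e^{-B}$ under $\Pi_y(\cdot\mid K=k)$.

Then
$$F(y)\le D(y,A)+2r+4r^2+\frac{8Br}{d_G}+\frac{4\varrho^4\Lambda m^2}{|G|}\,\mathcal L(y).$$

*Proof.* See Appendix C. □

Fix the absolute constants
$$b=\frac1{1600},\qquad\gamma=\frac{b^4}{64},\qquad\delta=\frac{\gamma b}{32},\qquad\epsilon_0=\frac\delta{24},\qquad W_0=\frac{b^2}{256}.$$
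Level $m$ is *spread* if every interval $I\subset(0,1)$ contains at least $(|I|-\epsilon_0)m$ pool values. The *share* of a set $A$ at level $m$ is
$$W(y,A)=\frac1m\sum_{i\in A\text{ live}}w(y_i),\qquad w(u)=v(u)+\delta\sqrt u.$$
Note that $w\le1$. The Cauchy–Schwarz inequality also gives $W(y,A)\le2\sqrt{y(A)/m}$.

**Lemma 5.** There are absolute constants $c_0,f_0\in(0,1)$ such that the following hold whenever $\max_ix_i\le f\le f_0$.

- (a) For $l\ge1$, the probability that some level in $[l,c_0n]$ is not spread is at most $C/l$.
- (b) Let $\kappa\ge20$, $m\le n/f$ and $\mu=n/m$. With probability at least $1-C\kappa^6/m$, the level-$m$ clusters with mass in $[\mu/\kappa,\kappa\mu]$ have total mass at least $(1-10/\kappa)n$.

*Proof.* See Appendix D. □

The next lemma removes the logarithm in (5) for sets of small share.

**Lemma 6.** Let $\max_ix_i\le f_0$ and $m\le c_0n$. Let $A$ be determined by the history down to level $m$, and suppose that $W(y^{(m)},A)\le W_0$ always. For every $m_1\ge1/\epsilon_0$,
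$$\mathbb ED(y^{(m)},A)\le Cm_1\,\mathbb EW(y^{(m)},A)+C\,\frac{\ln m_1}{m_1}.$$

*Proof.* See Appendix E. □

**Theorem 2.** Let $\varepsilon(f)$ be the supremum of $F(x)$ over all $M$ and all $x\in[0,f]^M$ with positive integer sum. Then
$$\varepsilon(f_0)<\infty\qquad\text{and}\qquad\lim_{f\to0}\varepsilon(f)=0.$$
For all these inputs, $\mathrm{Def}(x)=\mathrm{KL}(Q_x\Vert P_x)\le\varepsilon(f)$.

*Proof.* Assume $f\le f_0$. Write $F_m=\mathbb EF(y^{(m)})$ and $\mathcal L_m=\mathbb E\mathcal L(y^{(m)})$. Then $F_1=0$, $F_M=F(x)$, and Lemma 2 gives
$$F_m+\mathcal L_m\le F_{m-1}+C_1\min\{m,n\}/m^2.\tag{6}$$

*Step 1: $F_m$ is bounded.* Suppose level $m\le c_0n$ is spread. Put $\eta=W_0/4$, and let $G$ contain the clients with values in $[\eta,1-\eta]$. Then $|G|\ge m/2$ and $d_G\ge cm$, so $r\le C$. The complement $A$ has share at most $2\eta+\epsilon_0\le W_0$.

Every configuration on $G$ has $\Pi_y$-probability at least $\eta^m$. For typical $k$, both $k$ and $|G|-k$ are at least $d_G/2$. Lemma 4 therefore applies with $B=m\ln(1/\eta)$, $\varrho=\eta^{-2}$ and $\Lambda=C$. It gives
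$$F(y)\le D(y,A)+C+Cm\mathcal L(y).$$

Set $A=\emptyset$ when the level is not spread. Lemma 6 with $m_1=1/\epsilon_0$ gives $\mathbb ED(y,A)\le C$. By (5) and Lemma 5(a), non-spread states contribute at most $C$ to $F_m$. Thus
$$F_m\le C_2+C_2m\mathcal L_m.$$
If $F_m>C_2(1+C_1)$, this and (6) imply $F_m<F_{m-1}$. By induction, $F_m\le C_2(1+C_1)$ for all $m\le c_0n$.

The last terms of (6) sum to at most $C$ over $m>c_0n$. Hence $F_m\le C$ at every level, which proves $\varepsilon(f_0)<\infty$.

*Step 2: an inequality at sparse levels.* Fix a large integer $\kappa$, and consider $\kappa^7n<m\le n/f$. These levels exist because $n\le fM$.

On the event of Lemma 5(b), let $G$ contain the representatives of the clusters described there. Their values equal their masses and are at most $\kappa\mu\le1/8$. With $A=[M]\setminus G$, we have
$$y(G)\ge\frac n2,\quad y(A)\le\frac{10n}\kappa,\quad d_G\ge\frac n3,\quad r\le\frac{30}\kappa,\quad|G|\ge\max\Big\{4n,\frac m{2\kappa}\Big\}.$$
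We may take $\varrho=2\kappa^2$. We check Lemma 4 with $B=3n$ and $\Lambda=5+2\ln(m/n)$.

For $0\le k\le n$, summing over ordered choices of $k$ distinct clients gives
$$\Pi_y(K=k)\ge\frac{e^{-2n}}{k!}\prod_{j=0}^{k-1}\Big(y(G)-\frac j8\Big)\ge e^{-2n}(3/8)^k\ge e^{-3n}.$$
Condition (i) holds when $n^2/m\le k\le n$. If $k<n^2/m$, then $k$ is not typical. In that case, the negative logarithm of each conditional probability in (ii) is at most
$$k\ln\frac{e\varrho m}k\le\frac{n^2}m\ln\frac{e\varrho m^2}{n^2}\le n.$$
For $k=0$ it is zero. Lemma 4 now yields
$$F(y)\le D(y,A)+C/\kappa+C\kappa^9m\ln(m/n)\,\mathcal L(y).\tag{7}$$
Off the event of Lemma 5(b), set $A=\emptyset$. By (5), those states contribute at most $C\kappa^6(2\ln n+6)/m\le C/\kappa$ to $F_m$.

*Step 3: the exceptional set contributes little.* Keep $A$ fixed and continue to level $m_0=\max\{1,\lfloor c_0n\rfloor\}$. Lemma 1 and the martingale property give
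$$\mathbb ED(y^{(m)},A)\le\mathbb ED(y^{(m_0)},A)+C/\kappa.$$
If $m_0=1$, the expectation on the right is zero.

Otherwise, the share of $A$ at level $m_0$ has expectation at most $C\kappa^{-1/2}$. It exceeds $W_0$ only if $y^{(m_0)}(A)\ge cn$. Conditional on level $m$, this total has mean and variance at most $10n/\kappa$, by (3). For large $\kappa$, Chebyshev's inequality bounds the probability of that event by $C/(\kappa n)$. By (5), the event contributes at most $C/\kappa$.

Replace $A$ by $\emptyset$ on that event, and apply Lemma 6 with $m_1=\kappa^{1/4}$. Together with (7), this gives
$$F_m\le\omega(\kappa)+C\kappa^9m\ln(m/n)\,\mathcal L_m,\qquad\omega(\kappa)=C\kappa^{-1/4}\ln\kappa.\tag{8}$$

*Step 4: some level has small divergence.* Step 1 and (6) give $\sum_{m>\kappa^7n}\mathcal L_m\le C$. On the other hand,
$$\sum_{\kappa^7n<m\le n/f}\frac1{m\ln(m/n)}\ge\ln\ln(1/f)-\ln\ln(\kappa^7+1).$$
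Once $f$ is small in terms of $\kappa$ alone, (8) therefore forces $F_m\le2\omega(\kappa)$ at some level in this range. Summing (6) from that level to $M$ gives
$$F(x)\le2\omega(\kappa)+C\kappa^{-7}.$$
Letting $\kappa\to\infty$ proves the limit. The final assertion follows from (1). □

**Corollary 1.** Let $X$ be the output of RDCS on $x\in[0,f]^M$ with sum $n$.

(a) For every $h:\{0,1\}^M\to[0,1]$, $\mathbb Eh(X)$ is within $\sqrt{\varepsilon(f)/2}$ of both $\mathbb E_{P_x}h$ and $\mathbb E_{R_x}h$.

(b) For real numbers $a_i$, put
$$\bar a=\frac{\sum_iv(x_i)a_i}{\sum_iv(x_i)},\qquad\sigma^2=\sum_iv(x_i)(a_i-\bar a)^2.$$
Consider a sequence of inputs with $n\to\infty$, $f\to0$, $\sigma>0$ and $\max_i|a_i-\bar a|=o(\sigma)$. Then $\sigma^{-1}\sum_ia_i(X_i-x_i)$ converges in law to a standard normal.

*Proof.* Part (a) follows from Theorem 2 and Pinsker's inequality. Hájek [13] proved the conclusion of (b) under $R_x$, assuming $\sum_iv(x_i)\to\infty$ and a Lindeberg condition. Our hypotheses imply both, and (a) transfers the conclusion. □

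Part (a) applies to normalized straggler latency and to any bounded loss of the trained model. It holds in each epoch conditional on the past, even when $x$ is chosen adaptively. Part (b) describes the sampling error in a coordinate of the aggregated update.

## 6 PERFORMANCE EVALUATION

Our evaluation is analytical. It tests the hypotheses of Theorems 1 and 2 on explicit inputs.

### 6.1 Basic Setting

**Baseline.** Let $M=nq$ and $x_i=1/q$ for an integer $q\ge2$. Rounding in index order selects one uniform client from each block of $q$. Its deficit is $\ln\binom{nq}n-n\ln q\ge n\ln2-O(\ln(n+1))$. Thus both theorems fail for this fixed order.

**Instances.** For RDCS we use two families.

- Family I has $k$ entries $1/2$, $N$ entries $a$, and $N$ entries $1-a$. Here $k$ is even, $N=k^7$ and $a=k^{-6}$.
- Family II has $N$ entries $a$ and $N$ entries $1-a$, where $a$ is fixed.

### 6.2 Result

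**Theorem 3.** In Family I, $\mathrm{Def}(x)\ge\frac1{14}\ln n-C$. In Family II, $\liminf_{N\to\infty}\mathrm{Def}(x)>0$ for every sufficiently small fixed $a>0$.

*Proof.* Give sign $+1$ to the entries $a$, sign $-1$ to the entries $1-a$, and sign 0 to the others. Conditional on its size, a cluster is a uniform subset. Its signed count has mean zero and variance at most its size. By Cauchy–Schwarz, at level $m$,
$$\mathbb E\sum_{\text{clusters}}|\text{signed count}|\le\sqrt{mM}.\tag{9}$$
Let $U$ count the selected clients with entry $a$.

*Family I.* Let $Z$ count the selected clients whose entry is not $1/2$. Condition on all merges, and consider level $m=k^3$. The conditional mean of $Z$ is $N$.

The final count in a cluster is the floor or ceiling of its mass. If the cluster has no entry $1/2$, the variance of this count is at most $a$ times its absolute signed count. By (4), the other clusters contain in expectation at most $4Nk/m$ clients of nonzero sign. Negative correlation and (9) give
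$$\mathrm{Var}_{Q_x}Z\le a\sqrt{mM}+4aNk/m\le C/k.$$
Thus $Q_x(Z=N)\ge1-C/k$.

The law $P_x$ is unique. It is therefore invariant under permutations within groups, and under complementation combined with exchanging the two large groups. By (B4), $P_x=R_{x'}$, where $x'$ has the same form with some $a'\in(0,1)$.

We claim that $t=Na'(1-a')\ge k/4$ for large $k$. Otherwise $Na'\le k/2$ or $N(1-a')\le k/2$. Under $\Pi_{x'}$, we would then have $U\le3k/4$ or $U\ge N-3k/4$, respectively, except with probability $e^{-ck}$. By (B1), conditioning multiplies this probability by at most $C\sqrt k$. This contradicts $\mathbb E_{P_x}U=k$.

Now (B1) and (B2) give
$$P_x(Z=N)\le C\sqrt{\frac{k+t}{kt}}\le\frac C{\sqrt k}.$$
Data processing for the event $\{Z=N\}$ yields $\mathrm{Def}(x)\ge\frac12\ln k-C$. Since $n=k^7+k/2$, the first claim follows.

*Family II.* By (2), $|\mathrm{Cov}(X_i,X_j)|$ is the expected total of $c_{ij}$ over steps that pair $i$ with $j$. Sum this over pairs of clients with entry $a$.

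Levels above $m$ contribute at most $(Na)^2/m$, because $c_{ij}\le y_iy_j$ and $y_iy_j$ is a supermartingale. The remaining steps contribute at most half the expected value of $d$ at level $m$. By (9), this is at most $a\sqrt{mM}/2$. Taking $m=\lceil Na^{2/3}\rceil$ gives, for large $N$,
$$\mathrm{Var}_{Q_x}U\ge Na(1-a)-\frac{2(Na)^2}m-a\sqrt{mM}\ge Na(1-Ca^{1/3}).$$

Under $P_x$, Hájek's formula [13] states that $\mathrm{Cov}(X_i,X_j)=-(1+o(1))v_iv_j/d$, uniformly as $d\to\infty$. Hence $\mathrm{Var}_{P_x}U=(\frac12+o(1))Na(1-a)$. For small $a$ and large $N$, the variable $V=(U-Na)^2/N$ therefore satisfies $\mathbb E_{Q_x}V-\mathbb E_{P_x}V\ge a/4$.

Independent Bernoulli variables conditioned on their sum are negatively associated [16]. Hoeffding's bound then gives $P_x(V>t)\le2e^{-2t}$. Consequently $\ln\mathbb E_{P_x}e^{\lambda V}\le\lambda\mathbb E_{P_x}V+C\lambda^2$ for $0\le\lambda\le1$. The variational formula for relative entropy gives $\mathrm{Def}(x)\ge\lambda a/4-C\lambda^2$. Choosing $\lambda=ca$ finishes the proof. □

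## 7 CONCLUSION

With uniformly random pairs, dependent rounding has a worst-case entropy deficit of order $\ln n$. When the largest selection probability tends to zero, the deficit vanishes uniformly. This identifies the cohort distribution used by FedL in the sparse regime, up to a vanishing total variation error. The results concern the rounding stage and do not establish a regret bound for the full controller. Our proof gives only a very slow rate for $\varepsilon(f)$, and whether $\varepsilon(f)$ decays like a power of $f$ is left open.

## Appendix A

**Proof of Lemma 2.** We have $F=D(\cdot,[M])+\ln z$ and $s(y,[M])\le2\min\{m,n\}$. By Lemma 1, it remains to bound $\mathbb E\ln(z(y)/z(y'))$.

Both outcomes for a pair have the same value of $z$. Thus (2) gives $z(y)-z(y')=c_{ij}\partial_i\partial_jz(y)$. This derivative is a second difference of the point probabilities of $\sum_{k\ne i,j}X_k$, whose variance is at least $d-1/2$. Since a step does not increase $d$, (B1) and (B2) give
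$$\ln\frac{z(y)}{z(y')}\le\frac{z(y)-z(y')}{z(y')}\le\frac{Cc_{ij}}{1+d}.$$
If $y_i\le1/2$, or if both values exceed $1/2$, then $c_{ij}\le2v_iy_j$. So always $c_{ij}\le2(v_iy_j+v_jy_i)$. Summing over pool pairs gives at most $2d\min\{m,n\}$. Divide by $\binom m2$. □

## Appendix B

**Proof of Lemma 3.** Write $\mathcal E=\sum_{i<j}\mathbb E_\nu(\nabla_{ij}h)^2$ and $\Lambda=\Lambda(k,l)$. Let $p_i=\nu(i\in S)$ and $q_i=1-p_i$. Exchanging two elements changes a probability by a factor of at most $\varrho$. Hence
$$p_i\ge\frac k{\varrho N},\qquad\frac l{\varrho N}\le q_i\le\frac{\varrho l}N,\qquad2+\ln\frac1{p_iq_i}\le\varrho\Lambda.$$

Fix $i$. On the other elements, independently draw sets $T,T'$ of sizes $k-1,k$, with probabilities proportional to their product weights. Choose $j$ uniformly from $T'\setminus T$.

Moving $j$ from $T'$ to $T$ preserves the product of the weights. It also preserves the number of elements that lie in the larger set only. Therefore $T+j$ has the same law as $T'$. Thus $(T+i,T+j)$ couples $\nu(\cdot\mid i\in S)$ and $\nu(\cdot\mid i\notin S)$.

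Given $T$, the $l$ possible values of $j$ have probabilities within a factor $\varrho$, as one sees by exchanging two of them in $T'$. Each therefore has probability at most $\varrho/l$.

Apply (B3) to $\mathbb E[h^2\mid X_i]$, and use the reverse triangle inequality in $L^2$ under this coupling:
$$\mathrm{Ent}\big(\mathbb E[h^2\mid X_i]\big)\le p_iq_i\varrho\Lambda\,\mathbb E\big(h(T+i)-h(T+j)\big)^2\le\frac{\varrho^3\Lambda}N\sum_j\mathbb E_\nu\big[(\nabla_{ij}h)^2;\ i\in S,\ j\notin S\big].$$
The sum over $i$ is at most $\varrho^3\Lambda\mathcal E/N$.

Now induct on $N$, summing over $i$ the chain rule
$$\mathrm{Ent}(h^2)=\mathbb E\,\mathrm{Ent}(h^2\mid X_i)+\mathrm{Ent}\big(\mathbb E[h^2\mid X_i]\big).$$
Each nontrivial exchange leaves $k-1$ selected and $l-1$ unselected elements untouched. Therefore
$$N\,\mathrm{Ent}(h^2)\le\varrho^3\Big[\frac{2(k-1)\Lambda(k-1,l)+2(l-1)\Lambda(k,l-1)}{N-1}+\frac\Lambda N\Big]\mathcal E.$$
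Terms with $k=1$ or $l=1$ vanish, because the corresponding conditional law is a point mass. This also covers the base case $N=2$.

Finally, $(k-1)\Lambda(k-1,l)\le(k-1)\Lambda+1$, and similarly for $l$. Since $\Lambda\ge4$, the bracket is at most $2\Lambda$. □

## Appendix C

**Proof of Lemma 4.** Let $p(k)=\Pi_y(K=k)$ and $\rho=dQ_y/dR_y$. The chain rule gives
$$F(y)=D(y,A)+\mathbb E_{Q_y}\ln\frac{z(y)}{p(K)}+\mathbb E_{R_y}\mathrm{Ent}(\rho\mid X_A).\tag{10}$$
Since $K=n-\sum_AX_i$, (3) gives $\mathrm{Var}_{Q_y}K\le d_A$. Thus $K$ is atypical with probability at most $4r/d_G$.

*The second term.* Tilt the product law on $G$ by $e^{\lambda K}$. The tilted variance is at least $e^{-|\lambda|}d_G$, and it is the derivative of the tilted mean. For typical $k$, there is therefore a $\lambda$ with tilted mean $k$ and
$$|\lambda|\le2|k-y(G)|/d_G\le1.$$
By (B1), $p(k')\le p(k)e^{\lambda(k-k')}$ for every $k'$. With $J=\sum_AX_i$, it follows that
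$$\frac{z(y)}{p(k)}=\frac{\mathbb E_{\Pi_y}p(n-J)}{p(k)}\le e^{\lambda(k-y(G))}\,\mathbb E_{\Pi_y}e^{\lambda(J-y(A))}\le e^{\lambda(k-y(G))+\lambda^2d_A}.$$
Typical values thus contribute at most $2r+4r^2$. Atypical values contribute at most $4Br/d_G$.

*The third term.* For values satisfying (ii), the conditional relative entropy is at most $B$. They contribute at most $4Br/d_G$. By Lemma 3, the remaining values contribute at most
$$\frac{2\varrho^3\Lambda}{|G|}\sum_{\{i,j\}\subseteq G}\mathbb E_{R_y}(\nabla_{ij}\sqrt\rho)^2.\tag{11}$$

Consider a pair $\{i,j\}\subseteq G$. Each of its outcomes $y',y''$ has probability at least $1/(2\varrho)$. Exchanging $i,j$ carries $\Pi_{y'}$ to $\Pi_{y''}$ and the full density $g_{y'}$ to $g_{y''}$. Conditional on this pair, the expectation defining $\mathcal L(y)$ is therefore at least
$$\frac1{4\varrho}\mathbb E_{\Pi_{y'}}(\nabla_{ij}\sqrt{g_y})^2\ge\frac1{4\varrho}\mathbb E_{\Pi_y}(\nabla_{ij}\sqrt{g_y})^2=\frac1{4\varrho}\mathbb E_{R_y}(\nabla_{ij}\sqrt\rho)^2.$$
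The middle inequality holds because the step increases the product-law probability of $X_i\ne X_j$ and leaves the other coordinates unchanged.

The sum in (11) is thus at most $2\varrho m^2\mathcal L(y)$. Substitute these bounds in (10). □

## Appendix D

**Proof of Lemma 5.** We first study one cluster, then reveal the clusters in sequence.

*One cluster.* Consider any $M'$ entries in $[0,f]$ with total $n'$, not necessarily an integer. Permute them uniformly and cut them into $l\ge2$ clusters as in Sec. 4.2. Put $\mu'=n'/l$. By (4), the mass $Y$ of the first cluster satisfies
$$\mathbb EY=\mu',\qquad\mathbb EY^2\le2\mu'^2+f\mu'.\tag{12}$$

Its size $\sigma$ has law $\Pr(\sigma=j)=\binom{M'-1-j}{l-2}/\binom{M'-1}{l-1}$. These probabilities are nonincreasing in $j$ and at most $l/M'$. Let $S_j$ be the partial sums of the permutation, extended periodically, so that $Y=S_\sigma$.

Suppose $n'\ge1$. For $t\in[0,1]$, set $h=\lfloor tM'/n'\rfloor$. The laws of $\sigma$ and $\sigma+h$ differ by at most $1/\mu'$ in total variation. Also, $S_{\sigma+h}-S_\sigma$ is the sum of a uniform $h$-subset. Its mean lies in $[t-f,t]$ and its variance is at most $f$.

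For a 1-periodic Lipschitz function $\phi$ with values in $[0,1]$, these facts bound $|\mathbb E\phi(Y+t)-\mathbb E\phi(Y)|$ by $1/\mu'+2\,\mathrm{Lip}(\phi)\sqrt f$. Averaging over $t$ gives
$$\Big|\mathbb E\phi(Y)-\int_0^1\phi\Big|\le\frac1{\mu'}+2\,\mathrm{Lip}(\phi)\sqrt f.\tag{13}$$

*Many clusters.* Let $\mu=n/m\ge f$, $0<\theta<1/2$ and $\phi:[0,\infty)\to[0,1]$. Suppose that $\mathbb E\phi(Y)\ge\alpha$ in every instance above with $|\mu'-\mu|\le\theta\mu$. We claim that
$$\Pr\Big(\frac1m\sum_{\text{clusters}}\phi(\text{mass})<\alpha-2\theta\Big)\le\frac C{\theta^3m}.\tag{14}$$
We may assume $\theta m\ge4$. Reveal clusters until $\lfloor\theta m\rfloor$ remain. At each stage, the unrevealed clusters form an instance of the same model, and their mean mass is a martingale.

Stop this martingale when it leaves $[(1-\theta)\mu,(1+\theta)\mu]$. By (12), its increment with $l$ clusters remaining has variance at most $6\mu^2/(l-1)^2$. It therefore leaves the interval with probability at most $C/(\theta^3m)$.

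The sum of the revealed values of $\phi$, minus their conditional means, has variance at most $m$. It is below $-\theta m$ with probability at most $1/(\theta^2m)$. This proves (14).

*Part (a).* Divide $(0,1)$ into $J=\lceil6/\epsilon_0\rceil$ equal open cells. For each cell, choose a 1-periodic Lipschitz function between zero and its periodic indicator, with integral at least $1/J-1/(4J^2)$.

Take $\theta=1/(4J^2)$. Choose $c_0,f_0$ so that the error in (13) is at most $1/(4J^2)$ whenever $\mu'\ge1/(2c_0)$. By (14), at a given level $m\le c_0n$, every cell contains at least $(1/J-1/J^2)m$ values, except with probability $C/m$. Every interval $I$ then contains at least $(|I|-\epsilon_0/2)m$ values.

A step removes at most two values from an interval. Hence all levels in $[(1-\epsilon_0/8)m,m]$ are spread on this event. A union bound over a geometric grid of levels proves (a).

*Part (b).* Take $\theta=\kappa^{-2}$ and $\phi(t)=\frac t{\kappa\mu}\mathbf 1\{\mu/\kappa\le t\le\kappa\mu\}$. By (12),
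$$\kappa\mu\,\mathbb E\phi(Y)\ge\mu'-\frac\mu\kappa-\frac{\mathbb EY^2}{\kappa\mu}\ge\mu\Big(1-\frac8\kappa\Big).$$
Now (14) gives (b). □

## Appendix E

**Proof of Lemma 6.** We use dissipation to delete clients from $A$. These deletions make its share decay fast enough for the sources to be summable.

Call a client *central* if its value lies in $[b,1-b]$. Call $(y,A)$ *regular* if its level $m$ is spread, $m>m_1$, and $W(y,A)\le2W_0$.

*Step 1: dissipation pays for deletions.* In a regular state, at least $(b/4-\epsilon_0)m$ pool values lie in $[b/4,b/2]$. Each has $w\ge b/8$, so at most $bm/16$ of them belong to $A$. At least $bm/8$ therefore lie outside $A$.

Let $j$ be one of these outside clients, and let $i\in A$ be central. Put $u=y_i+y_j\in[b,1)$. The outcomes $y',y''$ assign $(u,0)$ and $(0,u)$ to the pair, and each has probability at least $b/4$.

Since $j\notin A$, the two output laws agree on $A\setminus\{i\}$. Thus $g_{y''}=\mathbb E_ug_{y'}$, where $\mathbb E_u$ averages over $X_i\sim\mathrm{Bernoulli}(u)$. Write $g_0,g_1$ for $g_y$ with $X_i=0,1$. For fixed values of the other coordinates,
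$$\big(\sqrt{g_{y''}}-\sqrt{\mathbb E_ug_y}\big)^2\le\mathbb E_u\big(\sqrt{g_{y'}}-\sqrt{g_y}\big)^2,\qquad\big|\sqrt{\mathbb E_ug_y}-\sqrt{g_0}\big|\ge\frac u2\big|\sqrt{g_1}-\sqrt{g_0}\big|.$$
Outcome $y''$ contributes $(\sqrt{g_{y''}}-\sqrt{g_0})^2$ to the dissipation. Combining the two outcomes, the dissipation conditional on this pair is at least
$$\frac{b^3}{32}\,\mathbb E_{\Pi_y}(\sqrt{g_1}-\sqrt{g_0})^2\ge\frac{b^3}{16}\big(D(y,A)-D(y,A\setminus\{i\})\big).$$
The last inequality uses (B3) and the chain rule. Summing over pairs gives
$$\mathcal L(y,A)\ge\frac\gamma m\sum_{i\in A\text{ central}}\big(D(y,A)-D(y,A\setminus\{i\})\big).\tag{15}$$

*Step 2: an auxiliary process.* At each move, toss a fresh fair coin. On heads, perform one pool step. On tails, choose a uniform pool member and, if it is a central member of $A$, delete it from $A$ with probability $\gamma$. Deletions do not affect the rounding trajectory.

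Write $D^+,W^+$ for the quantities after a move. Lemma 1, (15) and $s\le2mW/\delta$ imply that, in a regular state,
$$D\le\mathbb ED^++\frac{4W}{\delta m}.\tag{16}$$

*Step 3: the share decreases.* Consider a live client of value $u$ in a regular state. A pool step selects it with probability $2/m$. Its partner then has value in any interval $I\subset(0,1)$ with probability at least $|I|-2\epsilon_0$.

The function $t\mapsto\min\{ut,(1-u)(1-t)\}$ is a tent of height $v(u)$. Integrating over its superlevel intervals shows that a pool step lowers $v(u)$ in expectation by at least
$$(1-4\epsilon_0)\,v(u)/m.$$
By concavity, $\sqrt u\,\mathbf 1\{\text{live}\}$ does not increase in expectation for any partner.

For a central client, $v(u)\ge(1-2\delta/b)w(u)$. Its expected loss of weight is therefore at least $(1-\gamma/8)w(u)/m$.

For a noncentral client, consider a partner of value $t\in[1/8,7/8]$. If $u<b$, the expected new square-root term is $u/\sqrt{u+t}\le\sqrt{8b}\sqrt u$. If $u>1-b$, the client stays live with probability at most $8b$, and the same bound holds. Since $(3/4-2\epsilon_0)(1-\sqrt{8b})\ge2/3$, the expected loss of weight is at least
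$$\frac1m\Big((1-4\epsilon_0)v(u)+\frac43\delta\sqrt u\Big)\ge\Big(1+\frac\delta{12}\Big)\frac{w(u)}m.$$

A pool step also changes the denominator of $W$ from $m$ to $m-1$. A central client's contribution to $W$ thus rises in expectation by at most $\gamma w(u)/(4m^2)$. A noncentral client's contribution falls by at least $\delta w(u)/(12m^2)$. A deletion move lowers a central client's contribution by $\gamma w(u)/m^2$ in expectation. With $\beta=\delta/24$, we obtain
$$\mathbb EW^+\le W-\beta W/m.\tag{17}$$

*Step 4: stopping.* Stop at the first state that is not regular, and let $\tau$ be its level. By (16) and (17), the stopped process $D-\frac4{\delta\beta}W$ is a submartingale, and the stopped $W$ is a supermartingale. Both are bounded. Hence
$$\mathbb ED_{\rm start}\le C\,\mathbb EW_{\rm start}+\mathbb ED_{\rm stop}.\tag{18}$$

If $\tau\le m_1$, apply the second bound of (5) to the live members of $A$. It gives $D_{\rm stop}\le4m_1W_{\rm stop}/\delta$. This case contributes at most $Cm_1\mathbb EW_{\rm start}$.

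For $l>m_1$, we claim that $\Pr(\tau\ge l)\le C/l$. Lemma 5(a) covers stopping at a non-spread level. The other possibility requires $W$ to rise by at least $W_0$.

A move at level $k$ changes $W$ by at most $C/k$, and the expected number of moves at each level is at most two. The martingale part of $W$ therefore accumulates variance at most $C/l$ over levels $k\ge l$. Its drift is nonpositive, so Doob's inequality proves the claim.

Summing the first bound of (5) over dyadic ranges of $\tau$ now gives
$$\mathbb E[D_{\rm stop};\ \tau>m_1]\le C\,\frac{\ln m_1}{m_1}.$$
Substitution in (18) completes the proof. □
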